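# Bounds on the Duality Gap of the 2-Median and 3-Median Problems on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong linear programming relaxation of the k-median problem is not exact even on trees, where Ahn exhibited relative gaps approaching 1/4 for two medians and 1/3 for three. We ask how far these values can be raised on other graphs. For two medians we construct line graphs, with unit lengths and unit demands, whose relative gap approaches 1/3, and we prove that no metric instance exceeds 9/25. Equivalently, the worst ratio of the integer optimum to the linear optimum lies between 3/2 and 25/16. For three medians, when every point may be selected as a median, we prove that the ratio never exceeds 2.

## 1. Introduction

Bounds for location problems are usually computed from the strong linear programming relaxation, so it matters how far this relaxation can fall below the optimum.

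Let $I=\{1,\dots,n\}$ be a set of points with demands $w_i\ge 0$, and let $k\le n$. The distances $c_{ij}\ge0$ are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. The variable $y_j$ indicates that $j$ is a median, and $x_{ij}$ that $j$ serves $i$.

**Integer Program Formulation :**

$$Z_{IP}=\min \sum_{i\in I}\sum_{j\in I} w_i c_{ij}x_{ij}$$

subject to

$$\sum_{j} x_{ij}=1\quad(i\in I),\qquad \sum_j y_j=k,\qquad 0\le x_{ij}\le y_j\le 1\quad (i,j\in I),\qquad x,y\text{ integral}.$$

**Linear Program Formulation :** $Z_{LP}$ is the minimum when integrality is dropped.

Let $\rho(k)$ be the supremum of $Z_{IP}/Z_{LP}$ over all instances with $k$ medians and $Z_{LP}>0$. The worst relative gap $(Z_{IP}-Z_{LP})/Z_{IP}$ is then $1-1/\rho(k)$.

Ahn [1, Theorem 10(c)] gives trees with unit lengths and unit demands whose relative gap tends to 1/4 for $k=2$ and to 1/3 for $k=3$. (We divide by $Z_{IP}$, as the computation in that proof does.) For the worst case on trees we refer to de Vries, Posner and Vohra [9], and for random instances to Ahn et al. [2]. Ahn's last proposition observes that fractional optima also occur on line graphs, but does not ask how large the gap can become there.

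For general metrics, Archer, Rajagopalan and Shmoys [3] proved $\rho(k)\le3$. We know of no smaller published bound, even for $k=2$ or $k=3$. Recent rounding methods reach the factors $2+\varepsilon$ [4], $1.9999$ [5] and $1+2/e+\varepsilon$ [13] relative to $Z_{LP}$. They do so by opening a constant number of extra medians, so they do not bound $\rho(k)$.

In this paper we prove

$$\frac32\le\rho(2)\le\frac{25}{16},\qquad\qquad \rho(3)\le 2 .$$

Thus Ahn's value 1/4 can be raised to 1/3, already on line graphs, but on no graph beyond $9/25=0.36$. His value 1/3 for three medians cannot be raised beyond 1/2. The upper bounds are the main results. We do not determine $\rho(2)$ or $\rho(3)$ exactly, and we prove nothing for $k\ge4$.

Several ingredients come from earlier work. Our example adapts the coverage instances of Guha and Khuller [11] and Jain, Mahdian and Saberi [12] to the model in which every vertex is both a customer and a possible median. Splitting fractional medians into pieces, drawing a median from one customer's pieces, and opening a customer itself are standard devices [6, 7, 8]. The bound in Lemma 10 has the form of the potential function of Byrka et al. [4]. The polynomial argument in Theorem 7 follows Delsarte's method [10]; positive semidefinite kernels were applied to Euclidean k-median rounding in [5].

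## 2. Structural Analysis

We start with the example. Recall that the vertices of the line graph of $H$ are the edges of $H$, two being adjacent when they share an end.

**Proposition 1 :**

For $k=2$ and every $\varepsilon>0$, there is a connected line graph of a bipartite graph, with unit lengths and unit demands, such that $Z_{IP}\ge(3/2-\varepsilon)Z_{LP}>0$.

**Proof :**

Fix integers $t\ge2$, $b\ge1$ and $m\ge1$, and put $N=\binom{2t}{t}$. Take $2t$ *element nodes* and one *set node* for each $t$-subset of them. Whenever $f\in A$, join $f$ to $A$ by a path of $b$ edges. Call this connected bipartite graph $H_0$, and let $d$ be its distance. Distinct set nodes are at distance at least $2b$. Also $d(f,B)=b$ if $f\in B$, and $d(f,B)\ge3b$ otherwise.

We claim that any two nodes $u,u'$ of $H_0$ satisfy

$$\sum_{B}\min\{d(B,u),d(B,u')\}\ \ge\ b\Big(\frac{3t-2}{2t-1}\,N-6\Big), \tag{1}$$

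where $B$ runs over the set nodes.

Let $u$ lie on the path from $f$ to $A$, at distance $s$ from $f$. A route from $u$ to a set node $B\neq A$ leaves this path through $f$ or through $A$. Hence $d(B,u)\ge\ell(B)$, where $\ell(B)=b+s$ if $f\in B$ and $\ell(B)=3b-s$ otherwise. Define $f',A',s',\ell'$ in the same way for $u'$, and assume $s\le s'$.

We average $\min\{\ell,\ell'\}$ over all $B$. If $f=f'$, the average is at least $b/2+(3b-s')/2\ge 3b/2$. If $f\ne f'$, the fraction of sets containing neither element is $\pi=(t-1)/(4t-2)<1/4$. The average is then at least

$$\tfrac12 b+(\tfrac12-\pi)(b+s')+\pi(3b-s')\ \ge\ (1+2\pi)b=\frac{3t-2}{2t-1}\,b .$$

The two exceptional sets $A,A'$ lower the sum by at most $6b$. This proves (1).

Form $H$ by attaching $m$ pendant edges to each set node, and let $G$ be the line graph of $H$. Every edge of $H$ has an end $u$ in $H_0$, and its distance in $G$ from a pendant edge at $B$ is at least $d(B,u)$. So $Z_{IP}$ is at least $m$ times the right side of (1).

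For the linear program, choose one edge at each element node and give it $y=1/t$. A pendant edge at $B$ is within distance $b+1$ of the $t$ edges chosen at the elements of $B$. The other vertices of $G$ have total cost at most a constant $K$ independent of $m$. Thus $Z_{LP}\le mN(b+1)+K$, and $Z_{LP}\ge n-2>0$ because distinct vertices are at distance at least 1. Letting first $m$, and then $b$ and $t$, tend to infinity proves the proposition. //

For the upper bounds we replace a fractional solution by a finite set of tokens. Points of positive demand are called *customers*.

**Definition 1 :**

Let $y$ be a rational vector with $0\le y_j\le1$ and $\sum_j y_j=k$, and let $T$ be a common denominator. Place $Ty_j$ *tokens* at each point $j$, making $kT$ in all. Distances to tokens are distances to their locations. For a set $A$ of tokens put

$$\mu(A)=\frac{|A|}{T},\qquad c_i(A)=\frac1T\sum_{a\in A}c_{ia}.$$

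For each customer $i$, fix a set $S_i$ of $T$ tokens nearest to $i$. Put $D_i=c_i(S_i)$ and $Z(y)=\sum_i w_iD_i$.

The number $Z(y)$ is the cost of the cheapest assignment for $y$. The linear program has an optimal vertex, which is rational, and for it $Z(y)=Z_{LP}$. Fewer than $k$ medians can be completed to $k$ at no extra cost, so we need not check that the medians we choose are distinct.

When two customers $h,i$ (possibly equal) are under discussion, we write

$$\sigma=\mu(S_h\cap S_i),\qquad P_h=c_h(S_h\cap S_i),\qquad N_h=D_h-P_h,$$

and define $P_i,N_i$ symmetrically. Summing the triangle inequality over the common tokens gives

$$\sigma\, c_{hi}\le P_h+P_i. \tag{2}$$

Until Proposition 8 we take $k=2$, so that the complement of each $S_h$ also has $T$ tokens. The *rounding led by* $h$ places one median at a uniformly random token of $S_h$ and the other, independently, at a uniformly random token outside $S_h$. Let $R_{hi}$ be the expected distance from $i$ to the nearer of these medians. For the pair $h,i$ put

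$$E_h=(1-\sigma)P_h+\sigma N_h,\qquad G_h=\big(\sigma N_h-(1-\sigma)P_h\big)^+=(\sigma D_h-P_h)^+,$$

where $a^+=\max(0,a)$. Define $E_i,G_i$ symmetrically.

**Lemma 2 :**

$R_{hi}\le D_i+E_h-G_i$.

**Proof :**

Let $a\in S_h$ and $a'\notin S_h$ be the two random tokens. Serve $i$ from $a'$ if $a'\in S_i$, and from $a$ otherwise. The first case contributes $N_i$ to the expected cost. The second has probability $\sigma$ and is independent of $a$. The triangle inequality through $h$ shows that the expectation of $c_{ia}$ is at most $P_i+(1-\sigma)c_{hi}+N_h$. By (2), this rule costs at most

$$N_i+\sigma P_i+(1-\sigma)(P_h+P_i)+\sigma N_h=D_i+E_h .$$

Now change the rule by using $a$ instead of $a'$ when both lie in $S_i$. The expected cost changes by $(1-\sigma)P_i-\sigma N_i$. The better of the two rules gives the lemma. //

**Lemma 3 :**

$G_h\le E_i$.

**Proof :**

The sets $S_h\setminus S_i$ and $S_i\setminus S_h$ have the same size, and $S_h$ consists of tokens nearest to $h$. Therefore

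$$N_h\le c_h(S_i\setminus S_h)\le(1-\sigma)c_{hi}+N_i .$$

Multiplying by $\sigma$ and using (2) gives $\sigma N_h-(1-\sigma)P_h\le E_i$. Since $E_i\ge0$, the lemma follows. //

If some customer $h$ has $D_h=0$, then $E_h=0$ for every $i$, and Lemma 2 gives $Z_{IP}\le Z(y)$. The same holds trivially if there are no customers. In Lemmas 4 to 6 we therefore assume that there are customers and that all $D_i$ are positive. Define

$$F_{hi}=\frac{E_h-G_i-D_i/2}{D_h},\qquad v_{hi}=2\sigma-1\in[-1,1],\qquad W=\sum_i w_i .$$

Sums over $h$ and $i$ run over the customers and include $h=i$.

**Lemma 4 :**

If $\kappa\ge0$ and $\sum_{h,i}w_hw_i(F_{hi}+F_{ih})\le\kappa W^2$, then $Z_{IP}\le\frac{3+\kappa}{2}Z(y)$.

**Proof :**

For every $h$ we have $Z_{IP}\le\sum_iw_iR_{hi}$. By Lemma 2,

$$\frac{Z_{IP}-\frac32Z(y)}{D_h}\le\sum_iw_iF_{hi}.$$

Multiply by $w_h$ and sum over $h$. The hypothesis and the Cauchy–Schwarz inequality give

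$$\Big(Z_{IP}-\tfrac32Z(y)\Big)\sum_h\frac{w_h}{D_h}\ \le\ \frac\kappa2W^2\ \le\ \frac\kappa2\Big(\sum_h\frac{w_h}{D_h}\Big)\Big(\sum_hw_hD_h\Big).$$

The last factor is $Z(y)$. //

Lemma 4 lets us set the harm that $h$ does to $i$ against the harm that $i$ does to $h$. Their sum can be bounded in terms of the overlap alone.

**Lemma 5 :**

Write $v=v_{hi}$. Then

(a) $F_{hi}+F_{ih}\le -v$ if $v\le0$;

(b) $F_{hi}+F_{ih}\le -v^2$ if $v\ge0$.

**Proof :**

By symmetry we may assume $r=D_i/D_h\ge1$. Put

$$e=E_h/D_h,\qquad g=G_h/D_h,\qquad e'=E_i/D_i,\qquad g'=G_i/D_i .$$

Since $r/2+1/(2r)=1+(r-1)^2/(2r)$, we have

$$F_{hi}+F_{ih}=e+e'-1-g'r-\frac gr-\frac{(r-1)^2}{2r}. \tag{3}$$

For part (a), both $e$ and $e'$ are convex combinations of $\sigma$ and $1-\sigma$. So each is at most $1-\sigma=(1-v)/2$, and (3) gives the claim.

For part (b), the definition of $E_h$ gives

$$e=\sigma-v\frac{P_h}{D_h}=\frac{1-v^2}{2}+v\Big(\sigma-\frac{P_h}{D_h}\Big), \tag{4}$$

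and likewise for $e'$. As $v\ge0$, it follows that

$$e\le\frac{1-v^2}2+vg,\qquad e'\le\frac{1-v^2}2+vg' .$$

Substituting in (3), we obtain

$$F_{hi}+F_{ih}+v^2\ \le\ \frac gr\,(vr-1)-g'(r-v)-\frac{(r-1)^2}{2r}. \tag{5}$$

If $vr\le1$, no term on the right is positive.

Suppose that $vr>1$. Lemma 3 says that $g/r\le e'$, so $g/r\le(1-v^2)/2+vg'$. The right side of (5) is therefore at most

$$\frac{(vr-1)(1-v^2)}{2}-g'r(1-v^2)-\frac{(r-1)^2}{2r}\ \le\ (vr-1)(1-v)-\frac{(r-1)^2}{2r}.$$

The nonnegative numbers $vr-1$ and $r(1-v)$ have sum $r-1$, so their product is at most $(r-1)^2/4$. Hence the last expression is at most $0$. //

Only pairs with $\sigma<1/2$ can make a positive contribution. Such pairs cannot predominate, because every $S_i$ takes up half of the tokens.

**Lemma 6 :**

For every positive integer $q$, $\ \sum_{h,i}w_hw_i\,v_{hi}^{\,q}\ge0$.

**Proof :**

Let $\chi_i(a)=1$ for $a\in S_i$ and $\chi_i(a)=-1$ otherwise. The functions $\chi_h$ and $\chi_i$ agree on $2\sigma T$ of the $2T$ tokens, so $v_{hi}=\frac1{2T}\sum_a\chi_h(a)\chi_i(a)$. The sum in the lemma therefore equals

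$$\frac1{(2T)^q}\sum_{a_1,\dots,a_q}\Big(\sum_iw_i\,\chi_i(a_1)\cdots\chi_i(a_q)\Big)^2\ \ge 0 .\quad //$$

We can now state the main result.

**Theorem 7 :**

(a) Every metric instance with $k=2$ satisfies $Z_{IP}\le\frac{25}{16}Z_{LP}$.

(b) Consequently $3/2\le\rho(2)\le25/16$, and the worst relative gap for two medians lies between $1/3$ and $9/25$.

**Proof :**

Take $y$ optimal and rational. As noted before Lemma 4, we may assume that all $D_i$ are positive. Let

$$\varphi(v)=\frac{5v}{8}+\frac{v^3}{2}.$$

Expansion verifies the identities

$$\frac18-\varphi(v)+v=\frac{(1-v)(1+2v)^2}{8},\qquad \frac18-\varphi(v)+v^2=\frac{(1-v)(1-2v)^2}{8}.$$

Both right sides are nonnegative for $v\le1$. So in either case of Lemma 5,

$$F_{hi}+F_{ih}\le\frac18-\varphi(v_{hi}).$$

By Lemma 6, $\sum_{h,i}w_hw_i\varphi(v_{hi})\ge0$. Hence Lemma 4 applies with $\kappa=1/8$, which proves (a). Part (b) follows from (a) and Proposition 1. //

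The proof places medians only at tokens. Part (a) therefore remains true when the medians, in both programs, must come from a prescribed subset of $I$.

The difference between $25/16$ and $3/2$ arises from customers whose tokens lie at unequal distances. To measure this, let $\delta(y)$ be the least $\delta\ge0$ such that

$$\frac1T\sum_{a\in S_i}(c_{ia}-D_i)^+\le\delta D_i\qquad\text{for every customer } i .$$

**Proposition 8 :**

For $k=2$ and every $y$ as in Definition 1,

$$Z_{IP}\le\frac{3+\delta(y)^2}{2}\,Z(y).$$

For vectors $y$ with $\delta(y)=0$, the factor $3/2$ in this inequality is best possible.

**Proof :**

Again we may assume that all $D_i$ are positive. Write $\delta=\delta(y)$. For any pair of customers, $P_h-\sigma D_h\le\delta D_h$, and likewise for $i$. If $v\le0$, then (3) and (4) give

$$F_{hi}+F_{ih}\le-v^2+2\delta|v|\le\delta^2 .$$

If $v\ge0$, this sum is at most $0$ by Lemma 5(b). Now apply Lemma 4 with $\kappa=\delta^2$.

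For sharpness, take the graph $H_0$ of Proposition 1, with demand 1 at the set nodes and 0 elsewhere. Put $y=1/t$ at each element node. Then $\delta(y)=0$ and $Z(y)=Nb$. By (1), $Z_{IP}/Z(y)$ tends to $3/2$ as $t\to\infty$. //

We turn to three medians. The first median will be a customer $h$, which uses up the tokens of $S_h$. The other two will come from the following pairing of the remaining tokens. The *length* of a pair is the distance between its two tokens.

**Lemma 9 :**

Any $2T$ tokens can be partitioned into $T$ pairs so that, for any two pairs $Q$ and $Q'$, some token of $Q'$ is within the length of $Q$ from some token of $Q$.

**Proof :**

Choose a partition whose list of lengths, sorted increasingly, is lexicographically largest. Suppose all four distances between $Q$ and $Q'$ exceed the length of $Q$. Let $\ell$ be the smaller of the lengths of $Q$ and $Q'$. Re-pair the four tokens across the two pairs. Both new lengths exceed $\ell$. Thus the lengths below $\ell$ are unchanged, and fewer pairs have length $\ell$. The list has increased, a contradiction. //

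**Lemma 10 :**

Partition $2T$ tokens as in Lemma 9. Let $i$ be any point, let $A$ be any set of at most $T$ of these tokens, and let $\beta\ge0$. Then

$$\frac1T\sum_{Q}\min\Big\{\beta,\ \min_{a\in Q}c_{ia}\Big\}\ \le\ 2c_i(A)+\big(1-\mu(A)\big)\beta .$$

**Proof :**

Let $n_0,n_1,n_2$ be the numbers of pairs with no, one and two tokens in $A$. From $n_0+n_1+n_2=T$ and $n_1+2n_2=|A|$ we get $n_0=n_2+T-|A|$. So each pair $Q\subseteq A$ can be matched with its own pair $Q'$ disjoint from $A$, leaving $T-|A|$ such pairs unmatched.

Let the tokens of $Q\subseteq A$ be at distances $s\le s'$ from $i$. The length of $Q$ is at most $s+s'$. By Lemma 9, $Q'$ has a token within $s'+(s+s')$ of $i$. Hence $Q$ and $Q'$ together contribute at most $s+(s+2s')=2(s+s')$ to the sum.

A pair with exactly one token in $A$ contributes at most the distance of that token from $i$. Each unmatched pair disjoint from $A$ contributes at most $\beta$. Adding these bounds and dividing by $T$ proves the lemma. //

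We finish with the bound for three medians. Unlike Theorem 7(a), it needs every customer to be a possible median, as in the formulation of Section 1.

**Theorem 11 :**

Every metric instance with $k=3$ in which each customer may be selected as a median satisfies $Z_{IP}\le2Z_{LP}$. Together with the trees of [1], this gives $3/2\le\rho(3)\le2$.

**Proof :**

Take $y$ optimal and rational, and assume there is at least one customer. Fix a customer $h$. Partition the $2T$ tokens outside $S_h$ as in Lemma 9. Place medians at $h$ and at the two tokens of a uniformly random pair.

For a customer $i$, apply Lemma 10 with $A=S_i\setminus S_h$ and $\beta=c_{hi}$. Here $c_i(A)=N_i$ and $1-\mu(A)=\sigma$. By (2), the expected distance from $i$ to the medians is at most

$$2N_i+\sigma c_{hi}\ \le\ 2D_i+P_h-P_i .$$

Therefore, for every customer $h$,

$$Z_{IP}\ \le\ 2Z_{LP}+\sum_iw_i\big(c_h(S_h\cap S_i)-c_i(S_h\cap S_i)\big).$$

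Multiply by $w_h$ and sum over $h$. The resulting double sum changes sign when $h$ and $i$ are exchanged, so it is zero. Hence $Z_{IP}\le2Z_{LP}$. //
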